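# Weakly Efficient Points without Farkas' Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract:** Heinecke and Oettli characterized the weakly efficient points of a convex vector problem, with arbitrarily many convex constraints and an ordering cone having interior points, by means of approximate multipliers. No constraint qualification is required. We give a short proof in which, after the usual scalarization, the multipliers come from an observation about straight lines over the unit interval. The corresponding theorem for continuous linear data follows by a reflection.

**Zusammenfassung:** Heinecke und Oettli haben die schwach effizienten Punkte konvexer Vektorprobleme, deren Ordnungskegel innere Punkte besitzt, durch approximative Multiplikatoren gekennzeichnet. Wir geben einen kurzen Beweis, der nach der üblichen Skalarisierung nur Geraden über dem Einheitsintervall benutzt. Der Satz für stetige lineare Daten folgt durch eine Spiegelung.

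## 1. Introduction

G. Heinecke and W. Oettli [7, Theorems 4 and 5] found conditions which are necessary and sufficient for weak efficiency in linear and in convex problems, whatever the number of constraints and without a constraint qualification. Their proof of the convex theorem begins with a separation in the objective space, which makes the problem scalar. The multipliers then require three further steps. A Farkas-type theorem for linear problems is proved by strong separation in a weak\* dual space. This theorem is applied to an auxiliary semi-infinite linear program over a simplex. Finally the multipliers of that program are carried back to the original problem. One can shorten this route by separating directly in a space of functions, or by quoting a minimax theorem, but the work is then still done by a second duality theorem. For related theorems of the alternative see [5], [6], [8].

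Here the first separation, which is standard (cf. [9]), is the only one. On a one-point set the multiplier condition is obvious, and Lemma 1 adds further points one at a time. Its proof rests on two facts: a convex function lies below its chords, and $[0,1]$ is connected. Thus the proof of the convex theorem (Section 3) contains no Farkas lemma, no auxiliary program, no closure and no compactness argument. The linear theorem becomes a corollary (Section 4). In Section 5, which is not needed for the main result, the same lemma and Helly's theorem yield the finite-dimensional multiplier rule [7, Theorem 3]. There the constraint qualification is kept, but closedness of the domain and lower semicontinuity are dropped.

The statement of Lemma 1 is not new: it is a finite form of the minimax theorems of Kneser [11] and Fan [3]. Reduction to two points goes back to Kneser, and connectedness is used in the minimax proofs of Joó [10] and Komiya [12]. What this note contributes is a short form of that argument, in which chords are sorted by the sign of their slope, and the direct derivation of the theorems of [7] from it.

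## 2. Preliminaries

The standing assumptions are those of [7, Theorem 5]:

- $Y$ is a real linear topological space with topological dual $Y^*$;
- $P\subset Y$ is a convex cone with nonempty interior, and $P^*:=\{y^*\in Y^*\mid \langle y^*,p\rangle\ge0\ \ \forall p\in P\}$;
- $C$ is a convex subset of a real linear space, and $T$ is any set;
- $\varphi(t,\cdot):C\to\mathbb R$ is convex for each $t\in T$;
- $\Phi:C\to Y$ is $P$-convex, i.e., for $a,b\in C$ and $s\in[0,1]$,
$$(1-s)\Phi(a)+s\Phi(b)\in\Phi((1-s)a+sb)+P.$$

We fix a point $x^o$ of the feasible set
$$S:=\{x\in C\mid \varphi(t,x)\le0\ \ \forall t\in T\}.$$
It is *weakly efficient* iff $\Phi(x^o)-\Phi(x)\notin\operatorname{int}P$ for all $x\in S$.

Let $M$ be the set of all families $v=(v_t)_{t\in T}$ of nonnegative numbers with finitely many nonzero terms. Given $y^*\in P^*$ and $v\in M$, we write
$$g(x):=\langle y^*,\Phi(x)-\Phi(x^o)\rangle,\qquad L_v(x):=g(x)+\sum_{t\in T}v_t\varphi(t,x).$$
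These functions are convex on $C$.

The Hahn–Banach theorem is used in the following form [13, II.3.1], which does not require local convexity: *if $W\subset Y$ is nonempty, open and convex, and $0\notin W$, then some $y^*\in Y^*$ is positive on $W$.* "Positive" always means $>0$.

**Lemma 1.** *Let $\mathcal F$ be a convex set of convex functions $C\to\mathbb R$. If at each point of $C$ some member of $\mathcal F$ is positive, then on each finite subset of $C$ some member of $\mathcal F$ is positive.*

Proof. It suffices to show that, for any $a\in C$, the convex set $\{f\in\mathcal F\mid f(a)>0\}$ again satisfies the hypothesis, since we may then impose the points of a finite set one after another. So, given $a,b\in C$, we need $f\in\mathcal F$ with $f(a)>0$ and $f(b)>0$.

The *chords*
$$s\mapsto(1-s)f(a)+sf(b)\qquad(f\in\mathcal F)$$
form a convex set of affine functions on $[0,1]$. At each $s$ some chord is positive, because $(1-s)f(a)+sf(b)\ge f((1-s)a+sb)$. Hence $[0,1]$ is the union of its open subsets
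$$U:=\{s\mid\text{some chord of slope}\le0\text{ is positive at }s\},$$
$$V:=\{s\mid\text{some chord of slope}\ge0\text{ is positive at }s\}.$$
If $1\in U$ or $0\in V$, the chord in question is positive at both ends, as required. Otherwise $0\in U$ and $1\in V$, and by connectedness there is a point $s\in U\cap V$. Two chords, with slopes $\le0$ and $\ge0$, are then positive at $s$. A suitable convex combination of them has slope zero. This chord is a positive constant, so it is positive at both ends. q.e.d.

## 3. The convex case

The following is the main theorem of Heinecke and Oettli [7, Theorem 5].

**Theorem 1.** *Under the assumptions of Section 2, $x^o\in S$ is weakly efficient if and only if there exists $y^*\in P^*\setminus\{0\}$ such that*

(1) *for every finite $E\subset C$ and every $\varepsilon>0$ there is $v\in M$ with $L_v\ge-\varepsilon$ on $E$.*

Proof. Let $x^o$ be weakly efficient. Then the nonempty open set
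$$W:=\Phi(S)-\Phi(x^o)+\operatorname{int}P$$
does not contain $0$. It is convex, since $S$ is convex, $\Phi$ is $P$-convex and $P+\operatorname{int}P\subset\operatorname{int}P$. Choose $y^*\in Y^*$ positive on $W$, and $e\in\operatorname{int}P$. For $p\in P$, $x\in S$ and $\delta>0$, the set $W$ contains $p+\delta e$ and $\Phi(x)-\Phi(x^o)+\delta e$. Letting $\delta\to0$ we obtain

(2) $\qquad y^*\in P^*\setminus\{0\},\qquad g\ge0\ \text{ on }S.$

Now let $\varepsilon>0$. At each $x\in C$ some member of the convex set $\mathcal F:=\{L_v+\varepsilon\mid v\in M\}$ is positive. Indeed, if $x\in S$, take $v=0$. If $\varphi(t,x)>0$ for some $t$, take this $v_t$ large and the others zero. Lemma 1 gives (1).

Conversely, let (1) hold with $y^*\in P^*\setminus\{0\}$, and let $x\in S$. The choice $E=\{x\}$ gives $g(x)\ge L_v(x)\ge-\varepsilon$ for every $\varepsilon>0$, so $g(x)\ge0$. But $y^*$ is positive on $\operatorname{int}P$, because a nonzero linear functional has no local minimum. Hence $\Phi(x^o)-\Phi(x)\notin\operatorname{int}P$. q.e.d.

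**Remark.** As noted in [7], for finite $T$ one may take $\varepsilon=0$. Indeed, (1) puts $g|_E$ in the closure of the convex cone in $\mathbb R^E$ generated by the unit vectors and the vectors $-\varphi(t,\cdot)|_E$, and a finitely generated cone is closed.

## 4. The linear case

In this section the data are specialized as follows:

- $C=X$ is a real linear topological space, whose dual $X^*$ carries the weak\* topology;
- $\Phi=A:X\to Y$ is continuous and linear, with adjoint $A^*$;
- $\varphi(t,x)=\langle a(t)^*,x\rangle+b(t)$, where $a(t)^*\in X^*$ and $b(t)\in\mathbb R$.

Put $\Gamma:=\{\sum_t v_t(a(t)^*,b(t))\mid v\in M\}\subset X^*\times\mathbb R$. We recover [7, Theorem 4].

**Theorem 2.** *For these data, $x^o\in S$ is weakly efficient if and only if there exists $y^*\in P^*\setminus\{0\}$ such that*

(3) $\qquad(0,0)\in(A^*y^*,-\langle y^*,Ax^o\rangle)+\operatorname{cl}\Gamma.$

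Proof. Identify $(x^*,r)\in X^*\times\mathbb R$ with the affine function $\langle x^*,\cdot\rangle+r$. The topology of $X^*\times\mathbb R$ becomes that of pointwise convergence on $X$. So (3) says that for every finite $E\subset X$ and every $\varepsilon>0$ there is $v\in M$ with $|L_v|\le\varepsilon$ on $E$. This implies (1).

Conversely, apply (1) to $E\cup(2x^o-E)$. Since $L_v$ is affine and $L_v(x^o)\le0$,
$$-\varepsilon\le L_v(x)=2L_v(x^o)-L_v(2x^o-x)\le\varepsilon\qquad\forall x\in E.$$
Thus (1) and (3) are equivalent, and Theorem 1 applies. q.e.d.

## 5. Exact multipliers

We return to convex data, put $T^o:=\{t\in T\mid\varphi(t,x^o)=0\}$, and add the following to the assumptions of Section 2:

- $C\subset\mathbb R^n$, and $T$ is a compact space;
- $\varphi(\cdot,x)$ is upper semicontinuous for each $x\in C$;

(4) for each finite $J\subset T^o$ there is $x\in C$ with $\varphi(t,x)<0$ for all $t\in J$.

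We use Helly's theorem in its finite form: *finitely many convex sets in $\mathbb R^n$ have a common point if any $n+1$ or fewer of them do.* Its use to reduce the number of constraints is well established; see [1], [2], [7]. The next result is [7, Theorem 3] without closedness of $C$ and without lower semicontinuity in $x$.

**Theorem 3.** *Under these assumptions, $x^o\in S$ is weakly efficient if and only if there exist $y^*\in P^*\setminus\{0\}$ and $v\in M$, supported on at most $n$ points of $T^o$, such that $L_v\ge0$ on $C$.*

Proof. Sufficiency follows from Theorem 1. For necessity choose $y^*$ as in (2). The set $T^o=\{t\mid\varphi(t,x^o)\ge0\}$ is compact. Adjoin a new isolated index $0$, and put $K:=T^o\cup\{0\}$ and $\varphi(0,\cdot):=g$. The system

(5) $\qquad\xi\in C,\qquad\varphi(t,\xi)<0\quad\forall t\in K$

has no solution. For if $\xi$ were one, the open sets $\{t\in T\mid\varphi(t,\xi)+k\varphi(t,x^o)<0\}$, $k=1,2,\dots$, would increase and cover $T$. One of them would equal $T$, and $(\xi+kx^o)/(1+k)$ would be a feasible point with $g<0$.

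Next, there are $t_0,\dots,t_n\in K$ such that

(6) $\qquad\max_i\varphi(t_i,x)\ge0\qquad\forall x\in C.$

Otherwise the open sets $\{t\in K\mid\varphi(t,x)<0\}^{n+1}$, $x\in C$, cover $K^{n+1}$, and by compactness those with $x$ in some finite set $E$ suffice. Among the convex hulls
$$\operatorname{conv}\{x\in E\mid\varphi(t,x)<0\}\qquad(t\in K)$$
only finitely many are distinct, and any $n+1$ or fewer meet. By Helly's theorem they have a common point. This point solves (5), which is impossible.

It remains to pass from (6) to multipliers. This step is the theorem of Fan, Glicksberg and Hoffman [4], and it also follows from Lemma 1. For $u$ in the unit simplex $\Delta\subset\mathbb R^{n+1}$ let $f_u:=\sum_i u_i\varphi(t_i,\cdot)$. By (6), Lemma 1 applies to $\{f_u+\varepsilon\mid u\in\Delta\}$ for each $\varepsilon>0$. Hence the compact sets
$$\{u\in\Delta\mid f_u(x)\ge-\varepsilon\}\qquad(x\in C,\ \varepsilon>0)$$
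have the finite intersection property, and so $f_u\ge0$ on $C$ for some $u\in\Delta$. By (4), the sum of those $u_i$ for which $t_i=0$ is positive. Dividing $f_u$ by this sum gives the required $L_v$. q.e.d.
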